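# Exact Convergence Rates of Adaptive Multiscale Value Function Approximation: Lyapunov Exponents and Topological Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for adaptive value function approximation are usually expressed through a Besov regularity that is assumed. We compute this regularity, and the rate, from the dynamics. For every $C^\infty$ deterministic closed loop and a typical smooth reward, the exact rate of tree approximation is given by a scalar equation in the discount factor and the moment Lyapunov exponent. If the tiles may be curved and of high order, the exact complexity exponent is the topological entropy divided by $\log(1/\gamma)$. No hyperbolicity or ergodicity is assumed. For optimal value functions of controlled and noisy systems, we prove a rate with three terms, none of which can be improved in general.

## 1 Introduction

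A value-based method on a continuous state space has to store a function, and the size of the representation limits the accuracy of any training procedure. Variable resolution discretization [3] and adaptive tile coding [2] keep this size small by refining only where necessary. Li and Zhu [1] placed such schemes within wavelet tree approximation [4]. Their generalized multiscale approximation (GMSA) has error $O(N^{-s/d})$ with $N$ nodes in dimension $d$, provided that the value function has Besov smoothness $s$.

However, the value function is not part of the problem data. It can be nowhere differentiable even when the dynamics and the reward are polynomials [6]. The conditional rate therefore does not say how fast the method converges on a given system, when it beats a fixed grid, or whether another basis would do better.

The general estimates available in reinforcement learning are Hölder bounds. Their exponent is $\beta=\log(1/\gamma)$, where $\gamma$ is the discount factor, divided by a worst-case expansion rate [5, 6, 7]. Such bounds ignore how rarely the worst expansion occurs, which is what an adaptive method exploits. In dynamical systems, sums of the same form appear as Weierstrass-type functions. Their dimensions and multifractal properties are known over expanding interval maps, self-similar systems and hyperbolic surface maps [8–12]. For decaying chemical fields in chaotic flows, Neufeld et al. [13] predicted the scaling exponents by a heuristic large deviation argument. To our knowledge, no exact result covers general smooth dynamics.

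In this paper, we determine the rate for an arbitrary smooth closed loop $F$. Let $\Lambda(q)$ be the exponential growth rate in $t$ of $\int\max(1,\|DF^t\|)^q$. For a typical reward we prove the following.

- The Besov smoothness of the value function in $L_p$ is the solution $s$ of $\Lambda(sp)=\beta p$ (Theorem 1).
- Tree approximation with wavelets of order $m$ converges in $L_2$ with exponent exactly $\min\{m/d,\ 1/\lambda-1/2\}$, where $\Lambda(d-d\lambda/2)=\beta\lambda$ (Theorem 2).
- The number of curved polynomial tiles needed for uniform accuracy $\varepsilon$ grows in $1/\varepsilon$ with exponent at least $h/\beta$, where $h$ is the topological entropy. Tiles of increasing order approach this exponent (Theorem 3).

Theorem 4 extends the error bounds to optimal value functions with noise. The main difficulty lies in the lower bounds, because rewards collected at different times could cancel each other's oscillations. We show that, for a typical reward, this happens along no expanding family of trajectories.

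Section 2 fixes the setting, and Section 3 contains the theorems and their proofs. Section 4 works out examples, Section 5 draws the consequences for GMSA, and Section 6 concludes.

## 2 Preliminaries

Throughout, smooth means $C^\infty$. The letters $c,C$ denote positive constants that may change from line to line but do not depend on the time, the cube or the accuracy.

### 2.1 Markov Decision Process

The state space is a flat torus $M=\mathbb R^d/(\omega\mathbb Z)^d$ with $\omega\in\{1,2\}$, and the value function is approximated on $S=[0,1]^d$. The case $\omega=1$ is periodic. The case $\omega=2$ includes, after a smooth cutoff, every smooth system that maps $S$ into itself.

The state evolves by $x_{t+1}=F(x_t,a_t,\xi_t)$, where the actions lie in a compact metric space and the noise variables $\xi_t$ are i.i.d. We assume that $F$, the reward $R(x,a)$, and their $x$-derivatives of each order are uniformly bounded, continuous in $(x,a)$ and measurable in $\xi$. For $\gamma\in(0,1)$, the optimal value function is
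$$V^*(x)=\sup\ \mathbb E\Big[\sum_{t\ge0}\gamma^tR(x_t,a_t)\ \Big|\ x_0=x\Big].$$
As usual, the supremum may be taken over rules in which $a_t$ is a measurable function of $\xi_0,\dots,\xi_{t-1}$. This family of rules does not depend on $x$.

Until Section 3.6 we consider policy evaluation without noise. The closed loop is then a smooth map $F:M\to M$, the reward is $R\in C^\infty(M)$, and
$$V=\sum_{t\ge0}\gamma^t\,R\circ F^t .$$
We put $\beta=\log(1/\gamma)$ and $L=\max(1,\|DF\|_\infty)$.

### 2.2 Dynamical Exponents and Typical Rewards

**Definition 1.** The *moment Lyapunov exponent* is
$$\Lambda(q)=\limsup_{t\to\infty}\frac1t\log\int_S\max(1,\|DF^t(x)\|)^q\,dx,\qquad q\ge0 .$$
Let $\operatorname{cov}(T,\rho)$ be the least number of sets covering $S$ that have diameter at most $\rho$ in the metric $\max_{t\le T}\operatorname{dist}(F^tx,F^ty)$. The *topological entropy* of $F$ on $S$ is
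$$h=\lim_{\rho\to0}\limsup_{T\to\infty}\frac1T\log\operatorname{cov}(T,\rho).$$

The function $\Lambda$ is convex, nondecreasing and Lipschitz, and $\Lambda(0)=0$.

No lower bound can hold for all rewards, since $R=\psi-\gamma\,\psi\circ F$ gives $V=\psi$ for any smooth $\psi$. This leads to the following notion.

**Definition 2.** A closed set $Z\subset C^\infty(M)$ is *thin* if there is a finite-dimensional subspace each of whose translates meets $Z$ in a Lebesgue null set. A property holds for *typical* $R$ if it holds outside a countable union of thin sets.

Typical rewards are both residual in the sense of Baire and prevalent in the sense of [14].

### 2.3 Multiresolution Analysis

Let $\mathcal D_j$ be the dyadic subcubes of the unit cube with side $2^{-j}$, and let $\mathcal D=\bigcup_j\mathcal D_j$. We write $\ell(I)$ for the side of $I$, and $I^*$ for the intersection of the concentric cube $3I$ with the unit cube. Points on faces of dyadic cubes form a null set and are ignored when we refer to the cube containing a point.

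Let $\Pi_m$ be the polynomials of degree less than $m$. For $0<p\le\infty$, the local error is
$$E_m(f,I)_p=|I|^{-1/p}\inf_{P\in\Pi_m}\|f-P\|_{L_p(I)} .$$
It increases with $p$ and decreases with $m$.

For $0<p<\infty$, the Besov space $B^s_p=B^s_p(L_p(S))$ is defined by $\sum_j2^{jsp}\omega_m(f,2^{-j})_p^p<\infty$, where $\omega_m$ is the modulus of smoothness of an order $m>s$. For every $m$,
$$c\sum_{I\in\mathcal D_j}|I|\,E_m(f,I)_p^p\ \le\ \omega_m(f,2^{-j})_p^p\ \le\ C\sum_{I\in\mathcal D_j}|I|\,E_m(f,I^*)_\infty^p. \tag{1}$$
The left inequality is the summed form of Whitney's theorem [15]. The right one holds because $m$-th differences annihilate $\Pi_m$.

Let $P_j$ be the orthogonal projection onto functions that belong to $\Pi_m$ on each cube of $\mathcal D_j$. The wavelet component at $I\in\mathcal D_j$ is $A_I(f)=(P_{j+1}f-P_jf)\mathbf 1_I$. For $m=1$ this is the Haar system used in [1].

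## 3 Convergence Rates of Multiscale Approximation

We first reduce the rate to the summability of local errors. We then construct a tree from the dynamics alone, and show that it governs the local errors from both sides.

### 3.1 Tree Approximation

Fix $m\ge1$ and $1\le p\le\infty$. Let $\sigma_N(f)$ be the least $L_p(S)$ error of a function that is piecewise in $\Pi_m$ on a partition into at most $N$ dyadic cubes. The *tree exponent* is
$$\alpha_{m,p}(f)=\sup\{\alpha:\sigma_N(f)=O(N^{-\alpha})\}.$$
The *uniform exponent* $\alpha^{\rm u}_{m,p}(f)$ is defined in the same way using only the partitions $\mathcal D_j$. The following lemma is a standard argument going back to [16].

**Lemma 1.** *Let $f$ be bounded, $\epsilon_I=|I|^{1/p}E_m(f,I)_p$, and $\lambda^*=\inf\{\lambda>0:\sum_I\epsilon_I^\lambda<\infty\}$. Then $\alpha_{m,p}(f)=1/\lambda^*-1/p$.*

*Proof.* We have $\epsilon_I\le C|I|^{1/p}$, so $\lambda^*\le p$. Let $\lambda<p$ and let $\eta>0$ be small. If $\sum\epsilon_I^\lambda<\infty$, subdivide all cubes with $\epsilon_I>\eta$. They form a tree, since $\epsilon_I$ is monotone under inclusion. We obtain $N\le C\eta^{-\lambda}$ cubes and error at most $\eta N^{1/p}$. Thus $\sigma_N=O(N^{1/p-1/\lambda})$.

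Conversely, assume this rate. Then for some $N\le C\eta^{-\lambda}$, a partition with at most $N$ cubes has error below $\eta N^{1/p}$. Fewer than $N$ dyadic cubes strictly contain one of its members. If $p=\infty$, no other cube has $\epsilon_I>\eta$. If $p<\infty$, at most $N$ other cubes on each level have $\epsilon_I>\eta$, and only $O(\log(1/\eta))$ levels contribute. Hence $\#\{I:\epsilon_I>\eta\}\le C\eta^{-\lambda}\log(1/\eta)$, which gives $\lambda^*\le\lambda$. ∎

For $p=2$, the thresholding rule of GMSA attains this exponent. It retains the smallest tree $\mathcal T(f,\eta)$ containing all $I$ with $\|A_I(f)\|_2\ge\eta$. Since $\epsilon_I^2=\sum_{J\subset I}\|A_J(f)\|_2^2$, every retained cube has $\epsilon_I\ge\eta$. For $\lambda^*<\lambda<2$ the tree therefore has $O(\eta^{-\lambda})$ nodes, and the squared error is at most $\eta^{2-\lambda}\sum_I\epsilon_I^\lambda$.

### 3.2 Trees Generated by the Dynamics

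We work in the generality needed later. Let $\mathcal F$ be a family of smooth maps $M\to M$ whose derivatives of each order are uniformly bounded, the first by $L\ge1$. Let $Q=[0,1]^{d'}$ and let $\theta:Q\to M$ be smooth. Consider nonempty sets of maps with
$$\mathcal G_0=\{\theta\},\qquad \mathcal G_{t+1}\subset\{f\circ g:f\in\mathcal F,\ g\in\mathcal G_t\},$$
and put $G_t(x)=\max(1,\sup_{g\in\mathcal G_t}\|Dg(x)\|)$. For policy evaluation, $\mathcal G_t=\{F^t\circ\theta\}$.

Fix integers $n\ge1$ and $k\ge2$. For a dyadic cube $I\subset Q$, put $[g]_{i,I}=\ell(I)^i\sup_{I^*}\|D^ig\|$. In the chain rule for $D^i(f\circ g)$, every term except $Df\cdot D^ig$ has at least two derivatives of $g$ as factors. Hence, for all sufficiently small $\delta>0$ and every composition $f$ of at most $n$ members of $\mathcal F$,
$$\max_{1\le i\le k}[g]_{i,I}\le\delta\quad\Longrightarrow\quad\max_{1\le i\le k}[f\circ g]_{i,I}\le L^n\delta+C\delta^2\le2L^n\delta. \tag{2}$$

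Fix such a $\delta$. For a multiple $t$ of $n$, call $I$ *$t$-tame* if $[g]_{i,I}\le\delta$ for $1\le i\le k$ and all $g\in\mathcal G_0\cup\mathcal G_n\cup\dots\cup\mathcal G_t$. Subcubes of tame cubes are tame. Let $\ell_t(x)$ be the side of the largest $t$-tame cube containing $x$, and set $\ell_t=\ell_{n\lfloor t/n\rfloor}$ for other $t$.

By (2), we have $\ell_0\ge c$ and $\ell_t\ge\ell_{t+n}\ge\ell_t/(4L^n)$. Moreover, for all $t\ge0$, $g\in\mathcal G_t$ and $1\le i\le k$,
$$\sup_{I^*}\|D^ig\|\le C\ell_t(x)^{-i}\qquad\text{if }x\in I\text{ and }\ell(I)\le\ell_t(x). \tag{3}$$

We say that a *drop* occurs at $(x,T)$ if $T$ is a positive multiple of $n$ and $\ell_T(x)<\ell_{T-n}(x)/2$. The next lemma shows that a drop always comes with a large first derivative. It adapts to dyadic cubes Yomdin's observation that very few subdivisions suppress a derivative of high order [17]. Its constants depend on $\theta$ only through a bound on its first $k$ derivatives, and do not depend on the choice of the sets $\mathcal G_t$.

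**Lemma 2.** *Assume $2^k\ge2L^n$.*

*(i) Suppose a drop occurs at $(x,T)$. Let $J\ni x$ be the dyadic cube of side $\ell_T(x)$, and let $\hat J$ be its parent. There is a dyadic cube $K\subset\hat J^*$ of side $2\ell(J)$ such that*
$$\sup_K\|Dg\|\ge c/\ell(K)\quad\text{for some }g\in\mathcal G_T,$$
$$\sup_K\|D^ig\|\le C\ell_t(x)^{-i}\quad\text{for all }t\le T,\ g\in\mathcal G_t,\ 1\le i\le k .$$

*(ii) For every $q>0$ and $T\ge0$,*
$$\int_Q\ell_T^{-q}\le C\sum_{t=0}^T(t+1)\,2^{q(T-t)/n}\int_QG_t^q .$$

*Proof.* (i) The cube $\hat J$ is a proper subcube of the $(T-n)$-tame cube of side $\ell_{T-n}(x)$ containing $x$. The upper bounds thus hold on $\hat J^*$, by (3) for $t<T$ and by (2) for $t=T$. Also, (2) gives $[g]_{k,\hat J}\le2^{-k}\cdot2L^n\delta\le\delta$ for every $g\in\mathcal G_T$.

Since $\hat J$ is not $T$-tame, some $g\in\mathcal G_T$ has $[g]_{i,\hat J}>\delta$ with $i<k$. The standard interpolation inequality on a box reads
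$$[g]_{i,\hat J}\le\tfrac12[g]_{k,\hat J}+C[g]_{1,\hat J}.$$
It follows that $[g]_{1,\hat J}\ge c$. The box $\hat J^*$ is a union of dyadic cubes of side $\ell(\hat J)$, and we take for $K$ one on which this supremum is attained.

(ii) Let $\Omega_t$ be the set of $x$ with a drop at time $t$. Looking at the last drop up to time $T$ gives
$$\ell_T^{-q}\le2^{qT/n}\ell_0^{-q}+\sum_{t\le T}2^{q(T-t)/n}\,\ell_t^{-q}\,\mathbf 1_{\Omega_t}.$$
The set $\Omega_t$ is a disjoint union of cubes $J$ as in (i). The bounds on the first two derivatives show that $G_t\ge c/\ell(K)$ on a fixed proportion of the corresponding cube $K$. Hence $|J|\,\ell(J)^{-q}\le C\int_KG_t^q$. Each $K$ arises from boundedly many $J$, and these cubes occupy $O(t+1)$ levels. Summing over $J$ proves the claim. ∎

### 3.3 Absence of Cancellation

We return to a single map $F$. Fix positive integers $d'$ and $H$, a rational $\kappa\in(0,1)$, and an integer $k\ge2$ with
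$$L^2\kappa^k\le\gamma^2. \tag{4}$$
Let $\mathcal K$ be the set of sequences $\Phi=(\Phi_t)_{t\in\mathbb Z}$ of $C^{k-1}$ maps $Q\to M$ such that
$$\Phi_{t+1}=F\circ\Phi_t,\qquad\|D\Phi_0\|_\infty\ge1/H,\qquad\|D^i\Phi_t\|_\infty\le H\kappa^{i|t|}\quad(t\le0,\ 1\le i\le k).$$
For $i=k$, the norm means the Lipschitz constant of $D^{k-1}\Phi_t$. Thus $\Phi$ is a family of trajectories that have separated at an exponential rate. By the Arzelà–Ascoli theorem, $\mathcal K$ is compact under $C^{k-1}$ convergence of each $\Phi_t$.

Let $X=C(Q)/\Pi_k$, write $[f]$ for the class of $f$, and define
$$W_\Phi R=\sum_{t\in\mathbb Z}\gamma^t\,[R\circ\Phi_t].$$
For $t\le0$, Taylor's theorem gives $\|[R\circ\Phi_t]\|_X\le C\kappa^{k|t|}\|R\|_{C^k}$. Together with (4), this yields
$$\gamma^t\,\|[R\circ\Phi_t]\|_X\le C\gamma^{|t|}\|R\|_{C^k}\qquad(t\in\mathbb Z). \tag{5}$$
Hence $W_\Phi:C^k(M)\to X$ is a bounded operator. These operators will describe $V$ under magnification, modulo polynomials.

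**Lemma 3.** *For every $\Phi\in\mathcal K$, the space $W_\Phi(C^\infty(M))$ is infinite-dimensional.*

*Proof.* Suppose it is finite-dimensional. Then so is its preimage $Y\subset C(Q)$. We approximate the indicator of a small ball by smooth rewards, and obtain a nonconstant continuous function with values in a totally disconnected set.

*Step 1: the center.* Choose $u_0,u_1\in Q$ with $\Phi_0(u_0)\ne\Phi_0(u_1)$. For $t\le0$, the points $\Phi_t(u_0)$ and $\Phi_t(u_1)$ are distinct, and their distance tends to zero as $t\to-\infty$. If all of them were periodic, they would lie on the two finite cycles through $\Phi_0(u_0)$ and $\Phi_0(u_1)$, which is impossible. We may therefore assume that $z=\Phi_{t_0}(u_0)$ is not periodic, for some $t_0\le0$.

Choose an integer $\nu$ with $\gamma^\nu<1-\gamma$. For all small $r$, the closed ball $U$ with center $z$ and radius $r$ misses $\Phi_{t_0}(u_1)$ and is disjoint from $F(U),\dots,F^\nu(U)$.

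*Step 2: the radius.* For each $u\in Q$, the Borel–Cantelli lemma shows that almost every $r$ satisfies
$$\inf_{t\in\mathbb Z}\,(1+t^2)\,\big|\operatorname{dist}(\Phi_t(u),z)-r\big|>0. \tag{6}$$
By Fubini's theorem, we can fix a small $r$ for which (6) holds on a set $\Omega\subset Q$ of full measure. Apply (6) at one point of $\Omega$, and recall that $\operatorname{diam}\Phi_t(Q)\le C\kappa^{|t|}$ for $t\le 0$. We obtain $t_1\le t_0$ such that
$$\operatorname{dist}(\Phi_t(Q),\partial U)\ge c/(1+t^2)\qquad(t<t_1). \tag{7}$$

*Step 3: the limit.* For small $\eta$, take a smooth $R_\eta$ with values in $[0,1]$ that equals $\mathbf 1_U$ outside the $\eta$-neighborhood of $\partial U$ and has $\|R_\eta\|_{C^k}\le C\eta^{-k}$. By (7) and the connectedness of $Q$, the function $R_\eta\circ\Phi_t$ is constant for $-\eta^{-1/3}\le t<t_1$. These terms vanish in $X$. By (5), the terms with $t<-\eta^{-1/3}$ have total norm at most $C\eta^{-k}\gamma^{\eta^{-1/3}}$, which tends to zero.

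Hence there are $y_\eta\in Y$ with
$$\Big\|y_\eta-\sum_{t\ge t_1}\gamma^tR_\eta\circ\Phi_t\Big\|_\infty\to0 .$$
The $y_\eta$ are bounded in a finite-dimensional space, so a subsequence converges uniformly to a continuous function $y$. By (6) and dominated convergence,
$$y(u)=\sum_{t\ge t_1}\gamma^t\,\mathbf 1_U(\Phi_t(u))\qquad(u\in\Omega).$$

*Step 4: the contradiction.* Consider the binary sequences $(b_t)_{t\ge t_1}$ whose ones are at least $\nu$ apart. They form a compact, totally disconnected space. If two of them first differ at $t$, their sums $\sum\gamma^jb_j$ differ by at least
$$\gamma^t-\frac{\gamma^{t+1}}{1-\gamma^\nu}>0 .$$
The sum therefore maps this space homeomorphically onto a compact, totally disconnected set $\Gamma\subset\mathbb R$.

By Step 1, $y(\Omega)\subset\Gamma$. Continuity gives $y(Q)\subset\Gamma$, so $y$ is constant. By injectivity, $\mathbf 1_U\circ\Phi_{t_0}$ is then constant on $\Omega$. But this function equals $1$ near $u_0$ and $0$ near $u_1$. ∎

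We need one reward that works for all $\Phi$ at once. This follows from a dimension count of the kind used in Mañé's projection theorem [18].

**Lemma 4.** *For typical $R$, we have $W_\Phi R\ne0$ for all choices of $d',H,\kappa,k$ above and all $\Phi\in\mathcal K$.*

*Proof.* There are countably many choices of parameters, so we fix one. Using (5) for $|t|>j$ and the Lipschitz bound on $F$ for $|t|\le j$, we get
$$\|W_\Phi-W_{\Phi'}\|\le C\gamma^j+C\gamma^{-j}L^{2j}\sup_Q\operatorname{dist}(\Phi_{-j},\Phi'_{-j})\qquad(j\ge1). \tag{8}$$
In particular, $\Phi\mapsto W_\Phi$ is continuous in operator norm.

Each $\Phi_{-j}$ has a lift within $C\kappa^{kj}$ of a polynomial map of degree less than $k$ with bounded coefficients. Rounding the coefficients to precision $\kappa^{kj}$ divides $\mathcal K$ into at most $C^j$ classes. By (4) and (8), operators in the same class differ by at most $C\gamma^j$. Thus $\{W_\Phi:\Phi\in\mathcal K\}$ has finite upper box dimension. Let $D$ be a larger integer.

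Given $\Phi$, Lemma 3 provides a $D$-dimensional space $E\subset C^\infty(M)$ on which $W_\Phi$ is injective. There is a closed neighborhood $\mathcal N$ of $\Phi$ such that $\|W_{\Phi'}v\|\ge c\|v\|_{C^k}$ for all $v\in E$ and $\Phi'\in\mathcal N$. By compactness, the set
$$Z=\{R:W_{\Phi'}R=0\text{ for some }\Phi'\in\mathcal N\}$$
is closed. Fix any $R$, and suppose that $W_{\Phi'}(R+v')=W_{\Phi''}(R+v'')=0$, where $\Phi',\Phi''\in\mathcal N$ and $v',v''$ lie in a fixed bounded subset of $E$. Then
$$c\|v'-v''\|_{C^k}\le\|W_{\Phi'}(v'-v'')\|=\|(W_{\Phi''}-W_{\Phi'})(R+v'')\|\le C\|W_{\Phi''}-W_{\Phi'}\| .$$
Every bounded part of $\{v\in E:R+v\in Z\}$ therefore has box dimension less than $D$, and hence measure zero. So $Z$ is thin. Finitely many such neighborhoods cover $\mathcal K$. ∎

Call $(\kappa,n,k)$ *admissible* if $\kappa\in(0,1)$ is rational, $\kappa^n<1/2$, $k\ge2$, $2^k\ge2L^n$, and (4) holds. For each rational $\kappa$ we can choose $n$, and then any sufficiently large $k$.

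A positive multiple $T$ of $n$ is a *record* at $x$ if
$$\kappa^T/\ell_T(x)\ge\kappa^t/\ell_t(x)\qquad\text{for }t=0,n,\dots,T-n .$$
Records play the role of hyperbolic times [19]. Since $\kappa^n<1/2$, every record is a drop and has an associated cube $K$ from Lemma 2.

**Lemma 5.** *Let $R$ satisfy the conclusion of Lemma 4. Fix an admissible triple, $0<p\le\infty$, and a bound on the first $k$ derivatives of $\theta:Q\to M$. There are $c>0$ and $T_0$ such that, for every such $\theta$ and every record $T\ge T_0$ at any point,*
$$E_k(V\circ\theta,K)_p\ge c\gamma^T .$$

*Proof.* Let $a_K:Q\to K$ be the homothety, and put $\Psi_t=F^{T+t}\circ\theta\circ a_K$ for $t\ge-T$. Lemma 2(i) and the record property give, with a fixed integer $H$,
$$\|D\Psi_0\|_\infty\ge1/H,\qquad\|D^i\Psi_t\|_\infty\le H\kappa^{i|t|}\quad(-T\le t\le0,\ 1\le i\le k).$$
If the lemma fails, there is a sequence of records with $T\to\infty$ and $\gamma^{-T}E_k(V\circ\theta,K)_p\to0$. Along a subsequence, every $\Psi_t$ converges in $C^{k-1}$, and the limits form some $\Phi\in\mathcal K$. The bound (5) also holds for $\Psi_t$, so
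$$\gamma^{-T}[V\circ\theta\circ a_K]=\sum_{t\ge-T}\gamma^t[R\circ\Psi_t]\longrightarrow W_\Phi R\quad\text{in }X .$$
The $L_p$ distance to $\Pi_k$ is continuous on $X$ and vanishes only at zero. Thus $W_\Phi R=0$, a contradiction. ∎

### 3.4 Convergence of Tree Approximation

We can now decide when the local errors of $V$ are summable.

**Lemma 6.** *(i) Let $q,\lambda>0$ satisfy $\Lambda(q)<\beta\lambda$ and $q<m\lambda$. Then every smooth $R$ satisfies*
$$\sum_{I\in\mathcal D}\ell(I)^{d-q}E_m(V,I^*)_\infty^\lambda<\infty .$$
*(ii) For typical $R$, all $m\ge1$, all $0<p\le\infty$, and all $q,\lambda>0$ with $\Lambda(q)>\beta\lambda$,*
$$\sum_{I\in\mathcal D}\ell(I)^{d-q}E_m(V,I)_p^\lambda=\infty .$$

*Proof.* Let $\theta:S\to M$ be the natural map.

(i) Choose $s\in(q/\lambda,m)$ with $\Lambda(s\lambda)<\beta\lambda$. Choose $n>s\log2/\beta$, and then $k\ge\max(m,2)$ with $2^k\ge2L^n$. By Lemma 2(ii), $\gamma^{t\lambda}\int\ell_t^{-s\lambda}$ decays exponentially. Hence $w=\sum_t\gamma^t\ell_t^{-s}$ belongs to $L_\lambda(S)$.

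For $x\in I$, Taylor's theorem, (3) and the boundedness of $R$ give
$$E_m(R\circ F^t,I^*)_\infty\le C\min\{1,\ell(I)/\ell_t(x)\}^m\le C\,\ell(I)^s\ell_t(x)^{-s}.$$
Summing in $t$ yields $E_m(V,I^*)_\infty\le C\ell(I)^sw(x)$. Level $j$ therefore contributes at most $C2^{-j(s\lambda-q)}\int w^\lambda$, which is summable in $j$.

(ii) Choose an admissible triple with $k\ge m$ and
$$\beta\lambda<q\log(1/\kappa)<\Lambda(q).$$
Put $Z(x)=\sup_t(\kappa^t/\ell_t(x))^q$. By (3), $\int Z\ge c\,\kappa^{tq}\int G_t^q$ for every $t$, so $\int Z=\infty$. A running maximum of $\kappa^t/\ell_t(x)$ is attained at time zero or at a record. Consequently,
$$Z(x)\le C+\sum_{T\ge T_0\text{ a record at }x}\kappa^{Tq}\,\ell_T(x)^{-q}.$$

If $T$ is a record at $x$, it is a record throughout the cube $J\ni x$ of side $\ell_T(x)$. Integration gives $\sum_{(J,T)}\ell(J)^{d-q}\kappa^{Tq}=\infty$, where the sum runs over these pairs with $T\ge T_0$. By Lemma 5,
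$$\kappa^{Tq}\le\gamma^{T\lambda}\le C\,E_k(V,K)_p^\lambda\le C\,E_m(V,K)_p^\lambda .$$
Each $J$ occurs with at most one $T$, because $\ell_t$ strictly decreases at a record. Each $K$ arises from boundedly many $J$, and $\ell(K)=2\ell(J)$. This proves the divergence. ∎

**Theorem 1 (Besov regularity).** *Let $F$ be any smooth map. For $0<p<\infty$, put*
$$s(p)=\frac1p\sup\{q:\Lambda(q)\le\beta p\}\in(0,\infty].$$
*For every smooth $R$, we have $V\in B_p^s$ whenever $0<s<s(p)$. For typical $R$, we have $V\notin B^s_p$ for all $p$ and all $s>s(p)$.*

*Proof.* If $s<s(p)$, then $\Lambda(sp)<\beta p$, by convexity and $\Lambda(0)=0$. If $s>s(p)$, then $\Lambda(sp)>\beta p$. Apply (1) and Lemma 6 with $\lambda=p$, $q=sp$ and $m>s$. ∎

**Theorem 2 (Exact convergence rate).** *Let $F$ be any smooth map, $m\ge1$ and $1\le p\le\infty$. Let $\lambda_p$ be the unique solution in $[0,p)$ of*
$$\Lambda\Big(d-\frac{d\lambda}{p}\Big)=\beta\lambda. \tag{9}$$
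*For typical $R$,*
$$\alpha_{m,p}(V)=\min\Big\{\frac md,\ \frac1{\lambda_p}-\frac1p\Big\},\qquad\text{and, if }p<\infty,\qquad\alpha^{\rm u}_{m,p}(V)=\frac{\min\{m,s(p)\}}d .$$
*For every smooth $R$, both exponents are at least these values.*

*Proof.* The left side of (9) is continuous, nonnegative and nonincreasing in $\lambda$. It vanishes at $\lambda=p$ if $p<\infty$, and is constant if $p=\infty$. Thus the solution exists and is unique.

For $0<\lambda<p$, put $q=d-d\lambda/p$. The sum in Lemma 1 is
$$\sum_I\epsilon_I^\lambda=\sum_I\ell(I)^{d-q}E_m(V,I)_p^\lambda. \tag{10}$$
The condition $\Lambda(q)<\beta\lambda$ means $\lambda>\lambda_p$, and $q<m\lambda$ means $1/\lambda-1/p<m/d$. Lemmas 1 and 6(i) therefore give the lower bound on $\alpha_{m,p}$. Lemma 6(ii) gives $\alpha_{m,p}\le1/\lambda_p-1/p$ for typical $R$.

Next take $1/\lambda=m/d+1/p$, so that $q=m\lambda$. The rewards for which (10) is finite form a linear subspace, which is the countable union of the closed sets where (10) is at most $1,2,\dots$ This subspace is proper. Indeed, take $R_0=\psi-\gamma\psi\circ F$, with $\psi$ smooth and $D^m\psi\ne0$ on a closed subcube of $S$. Then $V=\psi$ has $E_m(V,I)_p\ge c\ell(I)^m$ for small $I$ in that subcube, so every fine level contributes at least a constant. Each line parallel to $R_0$ meets the subspace at most once, and hence the closed sets above are thin. Thus $\alpha_{m,p}\le m/d$ for typical $R$.

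Finally, the $p$-th power of the error on $\mathcal D_j$ is $\sum_{I\in\mathcal D_j}|I|E_m(V,I)_p^p$. Lemma 6 with $\lambda=p$, together with $\alpha^{\rm u}_{m,p}\le\alpha_{m,p}$, gives the uniform exponent. ∎

### 3.5 Convergence with Curved Tiles

In the uniform norm, Theorem 2 shows that dyadic trees of high order need about $\varepsilon^{-\Lambda(d)/\beta}$ cubes for accuracy $\varepsilon$. We now determine how much of this cost is due to the shape of the cubes.

**Definition 3.** A *tile of order $m\ge2$* is a pair $(\theta,P)$ of polynomial maps of degree less than $m$ on $[0,1]^{2d}$, where $\theta$ takes values in $\mathbb R^d$ with image of diameter at most $\sqrt d$, and $P$ is real-valued. The tile is *$\varepsilon$-accurate* if $|V\circ\theta-P|\le\varepsilon$. Let $N_m(\varepsilon)$ be the least number of $\varepsilon$-accurate tiles whose images cover $S$, and put
$$\mu_m=\limsup_{\varepsilon\to0}\frac{\log N_m(\varepsilon)}{\log(1/\varepsilon)}.$$

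A tile has a bounded number of parameters and estimates $V(\theta(u))$ by $P(u)$. Cubes, simplices, and thin curved strips are all allowed. The extra $d$ variables serve to thicken a tile slightly.

We use the following reparametrization theorem of Yomdin [17], in the form given by Gromov [20, §3].

**Lemma 7 (Yomdin–Gromov).** *Let $g:[0,1]^d\to\mathbb R^d$ be $C^m$ with $\|D^mg\|_\infty\le1$, and let $U$ be a ball of radius one. Then $g^{-1}(U)$ is covered by the images of at most $C_0(m,d)$ maps $\phi:[0,1]^d\to[0,1]^d$ of class $C^m$ such that the derivatives of $\phi$ and $g\circ\phi$ of orders $1,\dots,m$ are bounded by one.*

**Theorem 3 (Entropy formula).** *Let $F$ be any smooth map. For typical $R$ and every $m\ge2$,*
$$\frac h\beta\ \le\ \mu_m\ \le\ \frac h\beta+\frac dm\Big(1+\frac{2\log L}\beta\Big).$$
*In particular, $\lim_{m\to\infty}\mu_m=h/\log(1/\gamma)$. The upper bound holds for every smooth $R$.*

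*Proof. Lower bound.* Fix an admissible triple with $k\ge m$. By equivalence of norms on polynomials, the maps $\theta$ of all tiles of order $m$ have uniformly bounded derivatives. Take $c$ and $T_0$ from Lemma 5, with $d'=2d$ and $p=\infty$, and put $\varepsilon=c\gamma^T/2$.

An $\varepsilon$-accurate tile has no record in $[T_0,T]$ at any point. Hence $\kappa^t/\ell_t\le C$ for $t\le T$, and (3) gives $\|D(F^t\circ\theta)\|_\infty\le C\kappa^{-T}$ for $t\le T$. Cutting each parameter cube into cubes of side $c\rho\kappa^T$ shows that
$$\operatorname{cov}(T,\rho)\le C\,(\rho\kappa^T)^{-2d}\,N_m(\varepsilon).$$
It follows that $h\le2d\log(1/\kappa)+\beta\mu_m$. Now let $\kappa\uparrow1$.

*Upper bound.* We begin with Yomdin's induction. Fix $n$, and choose $\delta$ so small that (2) holds with $k=m$ and $2\delta(L^n\sqrt d+1)<1$. Call a $C^m$ map $\psi:[0,1]^d\to S$ *$t$-good* if $\|D^i(F^j\circ\psi)\|_\infty\le\delta$ for $1\le i\le m$ and $j=0,n,\dots,t$.

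Let $x\in Z\subset S$, where $Z$ has diameter at most $\delta$ in the metric of Definition 1. Boundedly many $0$-good maps cover $Z$. Suppose that $\psi$ is $t$-good and $t+n\le T$. By (2), the derivatives of $F^{t+n}\circ\psi$ up to order $m$ are at most $2L^n\delta$. Its lift therefore meets at most one lift of the $\delta$-ball about $F^{t+n}x$, and this ball contains $F^{t+n}(Z)$.

Cut the parameter cube into $\lceil(2L^n)^{1/m}\rceil^d$ equal cubes and rescale them. On each, Lemma 7 applies to the lift divided by $\delta$. The resulting reparametrizations satisfy the bounds for $(t+n)$-goodness up to a factor depending only on $m$ and $d$. A further subdivision removes that factor. Thus the part of $Z$ covered by $\psi$ is covered by at most $C_1L^{nd/m}$ maps that are $(t+n)$-good, where $C_1=C_1(m,d)$.

Iterating, and using (2) at intermediate times, we cover $S$ by at most
$$C\operatorname{cov}(T,\delta)\,\big(C_1^{1/n}L^{d/m}\big)^T$$
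maps $\psi$ with $\|D^i(F^t\circ\psi)\|_\infty\le C$ for all $t\le T$ and $1\le i\le m$.

Let $V_T=\sum_{t\le T}\gamma^tR\circ F^t$. It is $CL^T$-Lipschitz and within $C\gamma^T$ of $V$, and each $V_T\circ\psi$ has bounded derivatives up to order $m$. Cut each parameter cube into $\lceil(L/\gamma)^{T/m}\rceil^d$ equal cubes and rescale. By Taylor's theorem, $\psi$ and $V_T\circ\psi$ are now within $\zeta=C(\gamma/L)^T$ of polynomials $\theta_0$ and $P$ of degree less than $m$. Put
$$\theta(u,v)=\theta_0(u)+\zeta\,\big(2v-(1,\dots,1)\big),\qquad u,v\in[0,1]^d .$$
The image of $\theta$ contains that of $\psi$ and has small diameter for large $T$. Moreover,
$$|V(\theta(u,v))-P(u)|\le C\gamma^T+CL^T\zeta+\zeta\le C\gamma^T .$$
Counting these tiles gives $\beta\mu_m\le h+n^{-1}\log C_1+(d/m)(2\log L+\beta)$. Let $n\to\infty$. ∎

### 3.6 Convergence for Optimal Value Functions

We now restore actions and noise. For a given noise sequence, let $G_t(x)$ be the supremum of $\max(1,\|\partial x_t/\partial x_0\|)$ over all action sequences, at $x_0=x$. Define
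$$\bar\Lambda(q)=\limsup_{t\to\infty}\frac1t\log\mathbb E\int_MG_t^q .$$
Let $\bar s(p)$ and $\bar\lambda_2$ be given by the formulas of Theorems 1 and 2, with $\bar\Lambda$ in place of $\Lambda$.

**Theorem 4 (Optimal value functions).** *Let $1\le p<\infty$, or $0<p<\infty$ if there is no noise. Then*
$$V^*\in B_p^s\qquad\text{for }0<s<\min\Big\{\bar s(p),\ 1+\frac1p,\ 2\Big\}.$$
*If there is no noise, or if $d\ge4$, piecewise linear tree approximation satisfies*
$$\alpha_{2,2}(V^*)\ge\min\Big\{\frac1{\bar\lambda_2}-\frac12,\ \frac3{2(d-1)},\ \frac2d\Big\}. \tag{11}$$

*Proof.* Put $\sigma=\min\{2,1+1/p\}$ and fix $0<s<\min\{\bar s(p),\sigma\}$. Let $Q_\rho(x)=x+[-\rho,\rho]^d$. We localize the classical semiconvexity argument for value functions and then use a Campanato-type iteration.

*Step 1: $V^*$ is locally almost convex.* For each noise sequence, apply Section 3.2 to the maps generated by all action sequences. Take for $\theta$ the homothety onto $[-1,3]^d$, and regard $\ell_t$ as a function on $[0,\omega]^d$ through $\theta$. Choose $n>s\log2/\beta$ and $k\ge2$ with $2^k\ge2L^n$. By Jensen's inequality, or trivially when there is no noise,
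$$\|\mathbb E\,\ell_t^{-s}\|_p^p\le\mathbb E\int\ell_t^{-sp}.$$
Since $\bar\Lambda(sp)<\beta p$, Lemma 2(ii) shows that $w=\sum_t\gamma^t\,\mathbb E\,\ell_t^{-s}$ belongs to $L_p$.

Fix $x$, $\rho\le1$ and a control rule. On $Q_\rho(x)$, regard the reward at time $t$ as a function of the initial state. Replace it by its affine Taylor polynomial at $x$ if $\rho\le\ell_t(x)$, and by zero otherwise. By (3), the error is at most
$$C\min\{1,\rho/\ell_t(x)\}^2\le C\rho^s\ell_t(x)^{-s}.$$
The expected return of every rule is therefore within $C\rho^sw(x)$ of an affine function. Taking the supremum over rules, $V^*$ is within $C\rho^sw(x)$ of a convex function on $Q_\rho(x)$.

*Step 2: convex functions.* Let $\phi$ be convex on $Q_1(0)$ with $|\phi|\le1$, and let $\epsilon\le1/(4d)$. Then $\phi$ is $C$-Lipschitz on $Q_{1/2}(0)$. For $y\in Q_{1/4}(0)$, the cube $Q_\epsilon(y)$ lies in the convex hull of the points $y\pm d\epsilon e_i$. Subtracting a supporting affine function at $y$ gives
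$$E_2(\phi,Q_\epsilon(y))_\infty\le\sum_{i=1}^d\big[\phi(y+d\epsilon e_i)+\phi(y-d\epsilon e_i)-2\phi(y)\big].$$
The right side is at most $C\epsilon$. Its integral over $Q_{1/4}(0)$ telescopes to first differences on boundary strips of width $d\epsilon$, and is thus at most $C\epsilon^2$. By Hölder's inequality, its $L_p$ norm is at most $C\epsilon^\sigma$.

*Step 3: iteration.* Put $b_\rho(x)=E_2(V^*,Q_\rho(x))_\infty$. The convex function of Step 1 is within $b_\rho(x)+C\rho^sw(x)$ of an affine function. Rescaling Step 2, we obtain
$$\frac1{|Q_{\rho/4}(x)|}\int_{Q_{\rho/4}(x)}b_{\epsilon\rho}^p\le C\epsilon^{\sigma p}\,b_\rho(x)^p+C\rho^{sp}w(x)^p,$$
with $C$ independent of $\epsilon$. Integrate over $x\in M$, and choose $\epsilon$ so that $C\epsilon^{\sigma p}\le\epsilon^{sp}/2$. Then
$$\|b_{\epsilon\rho}\|_p^p\le\tfrac12\epsilon^{sp}\|b_\rho\|_p^p+C\rho^{sp}.$$
Iteration and monotonicity in $\rho$ give $\|b_\rho\|_p\le C\rho^s$. Since $I^*\subset Q_{2\ell(I)}(x)$ for $x\in I$,
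$$\sum_I\ell(I)^{d-s'p}E_2(V^*,I^*)_\infty^p<\infty\qquad(s'<s). \tag{12}$$
The Besov regularity follows from (1).

Finally, let $\alpha>0$ be smaller than the right side of (11), and put $p=(\alpha+1/2)^{-1}$ and $s'=\alpha d$. The three bounds on $\alpha$ give $s'<\min\{\bar s(p),1+1/p,2\}$, and $p\ge1$ when $d\ge4$. As $d-s'p=dp/2$, (12) and Lemma 1 give $\alpha_{2,2}(V^*)\ge\alpha$. ∎

## 4 Examples

We evaluate the formulas for three systems.

*Linear chaos.* If $F$ is a linear endomorphism of the torus with spectral radius $e^\chi>1$, then $\Lambda(q)=\chi q$.

*A separatrix.* For $d\ge2$ and $\chi>0$, consider the self-map of the cube
$$F(x)=(f(x_1),x_2/2,\dots,x_d/2),\qquad f(u)=\frac{e^\chi u}{1+(e^\chi-1)u}.$$
Trajectories leave an unstable face and settle at an equilibrium. From $(f^t)'(u)=e^{\chi t}(1+(e^{\chi t}-1)u)^{-2}$ we get $\Lambda(q)=\chi\max(q-1,0)$. The entropy is zero.

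*The logistic map.* For $F(x)=4x(1-x)$, the substitution $x=\sin^2(\pi y/2)$ gives $|DF^t|=2^t|\sin(2^t\pi y)|/\sin(\pi y)$. Integration yields $\Lambda(q)=\max(q,2q-2)\log2$.

With $b=\log_2(1/\gamma)$, the exact $L_2$ exponents for typical rewards and large $m$ are as follows.

| System | Uniform grid | Dyadic tree |
|---|---|---|
| Linear chaos | $\beta/(d\chi)$ | $\beta/(d\chi)$ |
| Separatrix | $(\frac12+\beta/\chi)/d$ | $(\frac12+\beta/\chi)/(d-1)$ |
| Logistic map | $\min\{b,(b+1)/2\}$ | $b$ |

The first two systems have the same worst-case expansion rate, so Hölder estimates cannot distinguish them. Yet as $\gamma\to1$, the tree exponent tends to zero for the first and to $1/(2(d-1))$ for the second.

Theorem 3 shows a further difference. For the separatrix, curved tiles of high order achieve every algebraic rate. For a hyperbolic automorphism of the two-torus, $h=\chi$, so curved tiles reduce the complexity exponent from $2\chi/\beta$ to $\chi/\beta$ and no further.

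We finally check that each term in Theorem 4 is needed, even with wavelets of higher order. Take $\omega=1$.

1. With one action and no noise, $\bar\Lambda=\Lambda$. Theorems 1 and 2 show that the first term is sharp.

2. If $F$ is constant, then $\bar\Lambda=0$ and $V^*=\max_aR(\cdot,a)$ up to a constant. Take two actions with rewards $\pm\sin2\pi(x_1-\frac13)$. For large $j$, the $2^{j(d-1)}$ cubes of $\mathcal D_j$ meeting $\{x_1=\frac13\}$ have $E_m(V^*,I)_p\ge c2^{-j}$. By (1) and Lemma 1, the smoothness is at most $1+1/p$, and $\alpha_{m,2}\le3/(2(d-1))$.

3. Keep $F$ constant and let the action space be $M$. For $\phi\in C^2(M)$ and $C$ large, the reward
$$R(x,a)=\phi(a)+\sum_i\Big[\partial_i\phi(a)\frac{\sin2\pi(x_i-a_i)}{2\pi}-C\big(1-\cos2\pi(x_i-a_i)\big)\Big]$$
satisfies $\max_aR(x,a)=\phi(x)$. Take for $\phi$ a typical value function of $x\mapsto2x$ with discount factor $2^{-2-\epsilon}$. It is $C^2$, its smoothness is exactly $2+\epsilon$ for every $p$, and $\alpha_{m,2}(\phi)\le(2+\epsilon)/d$.

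## 5 Discussion

**When adaptivity helps.** Let $p<\infty$ and $m>s(p)$. Before the cap $m/d$ is applied, both exponents in Theorem 2 have the form $\beta q/(d\Lambda(q))$. The uniform grid uses $q=p\,s(p)$, and the tree uses the smaller value $q=d-d\lambda_p/p$. By convexity, the tree has a strictly better exponent if and only if $\Lambda$ is not linear on $[0,p\,s(p)]$. Adaptivity thus gains from variation of the expansion rate between trajectories.

**When the basis matters.** Li and Zhu observed that their rate requires no smoothness of the basis functions. Our bases are discontinuous as well, but their order matters through the cap $m/d$. Put $q_0=2d/(d+2)$. By (9), the Haar system has the same $L_2$ exponent as every higher order, for typical rewards, exactly when $\Lambda(q_0)\ge\beta q_0$. If $\Lambda(q_0)>0$, this holds for all $\gamma$ close to one.

**Connection with earlier formulas.** Lemma 6 with $m=\lambda=1$ and $p=\infty$ controls the sums of oscillations of $V$ over dyadic cubes. It shows that, for every smooth $F$ and typical $R$, the graph of $V$ has upper box dimension $d+1-\min\{1,s(1)\}$. This agrees with [8] for hyperbolic automorphisms of the two-torus and with [9] for expanding circle maps.

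When $\Lambda$ is the Legendre transform of a rate function $G$, we have $p\,s(p)=\inf_{\chi>0}(\beta p+G(\chi))/\chi$. This is the expression predicted in [13]. Theorem 1 establishes its discrete-time form, as a Besov exponent, without a large deviation hypothesis.

The closest analogue of Lemma 2(ii) that we know is Kozlovski's formula [21]. It expresses the entropy of a smooth map through integrals of exterior powers of $DF^t$. This suggests a geometric reading of the gap between $h$ and $\Lambda(d)$: a curved tile shrinks only in expanding directions, whereas a cube must shrink in all of them.

**Scope.** Our theorems concern the size of the representation. The lower bounds apply however the coefficients are trained, but the upper bounds do not assert that temporal difference learning finds the best tree. The exact formulas require a smooth deterministic closed loop. Theorem 4 is sharp only in the worst case, since noise can make a particular value function smoother.

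## 6 Conclusion

For smooth deterministic policy evaluation and typical rewards, the convergence rate of adaptive multiscale approximation is determined by the dynamics and the discount factor. The moment Lyapunov exponent gives the Besov regularity and the exact rates of uniform grids and dyadic trees. The topological entropy gives the limit for curved polynomial tiles. Optimization over actions adds two further restrictions, one from switching surfaces and one from the second-order regularity of a maximum. An exact formula for each individual controlled system remains open.

## References

[1] T. Li and Q. Zhu. On convergence rate of adaptive multiscale value function approximation for reinforcement learning. arXiv:1908.08578, 2019.

[2] S. Whiteson, M. E. Taylor and P. Stone. Adaptive tile coding for value function approximation. Technical report, University of Texas at Austin, 2007.

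[3] R. Munos and A. Moore. Variable resolution discretization in optimal control. *Machine Learning* 49, 2002.

[4] A. Cohen, W. Dahmen, I. Daubechies and R. DeVore. Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.* 11, 2001.

[5] A. Bernstein and N. Shimkin. Adaptive-resolution reinforcement learning with polynomial exploration in deterministic domains. *Machine Learning* 81, 2010.

[6] H. Harder and S. Peitz. On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432, 2024.

[7] T. Wang, S. Herbert and S. Gao. Fractal landscapes in policy optimization. *NeurIPS*, 2023.

[8] J. L. Kaplan, J. Mallet-Paret and J. A. Yorke. The Lyapunov dimension of a nowhere differentiable attracting torus. *Ergodic Theory Dynam. Systems* 4, 1984.

[9] T. Bedford. The box dimension of self-affine graphs and repellers. *Nonlinearity* 2, 1989.

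[10] S. Jaffard. Multifractal formalism for functions, Part II: Self-similar functions. *SIAM J. Math. Anal.* 28, 1997.

[11] A. Otani. Fractal dimensions of graph of Weierstrass-type function and local Hölder exponent spectra. arXiv:1603.03954, 2016.

[12] L. J. Díaz, K. Gelfert, M. Gröger and T. Jäger. Hyperbolic graphs: critical regularity and box dimension. arXiv:1702.06416, 2017.

[13] Z. Neufeld, C. López, E. Hernández-García and T. Tél. The multifractal structure of chaotically advected chemical fields. arXiv:chao-dyn/9907023, 1999.

[14] B. R. Hunt, T. Sauer and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27, 1992.

[15] R. DeVore and V. Popov. Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* 305, 1988.

[16] M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 1967.

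[17] Y. Yomdin. Volume growth and entropy. *Israel J. Math.* 57, 1987.

[18] R. Mañé. On the dimension of the compact invariant sets of certain non-linear maps. *Lecture Notes in Math.* 898, 1981.

[19] J. F. Alves. SRB measures for non-hyperbolic systems with multidimensional expansion. *Ann. Sci. École Norm. Sup.* 33, 2000.

[20] M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque* 145–146, 1987.

[21] O. S. Kozlovski. An integral formula for topological entropy of $C^\infty$ maps. *Ergodic Theory Dynam. Systems* 18, 1998.
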